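# Sharp Dependence Conditions for Cramér Type Moderate Deviations of Self-normalized Sums without Blocking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,X_2,\dots$ be centered random variables with bounded moments of order $r>3$ and nondegenerate variances. Gao, Shao and Shi (2022) proved a Cramér type moderate deviation theorem for $\sum X_i/(\sum X_i^2)^{1/2}$ under one-dependence, but used block sums under $\beta$-mixing and geometric moment contraction. We determine how far the theorem extends without blocks.

Suppose that $\beta(k)=O(e^{-\psi(k)})$, with $\psi$ nondecreasing and at least linear, and that $\sqrt{\log n}\ll x_n\ll n^{1/6}$. The normal tail approximation holds on $[0,x_n]$ for all such sequences if and only if the sum of $1/\psi(k)$ over $\log n<\psi(k)\le x_n^2$ tends to zero. In particular, no geometric mixing rate guarantees a range of larger order than $\sqrt{\log n}$, even for stationary uncorrelated sequences.

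Under moment contraction in $L^r$ at rate $e^{-ak}$ there is instead a finite threshold. If $\sigma^2$ is the limiting variance of the statistic, the range $o(n^{1/6})$ is attained when $2ar\sigma^2>1$, and the approximation can fail at order $\sqrt{\log n}$ when $2ar\sigma^2<1$.

*Keywords:* Moderate deviation, self-normalized sums, $\beta$-mixing, geometric moment contraction, lower bounds.

## 1. Introduction

Let $X_1,X_2,\dots$ be centered random variables with finite variances. Put
$$S_n=\sum_{i=1}^nX_i,\qquad V_n^2=\sum_{i=1}^nX_i^2,\qquad B_n^2=\mathbb EV_n^2,\qquad \sigma_n^2=\mathbb ES_n^2/B_n^2,$$
and let $T_n=S_n/V_n$, with $T_n=0$ if $V_n=0$. Write $\bar\Phi=1-\Phi$ for the standard normal tail. We ask for which $x_n$ one has
$$\sup_{0\le x\le x_n}\Big|\frac{\mathbb P(T_n\ge\sigma_nx)}{\bar\Phi(x)}-1\Big|\longrightarrow0.\tag{1.1}$$
For uncorrelated variables $\sigma_n=1$, and this is a question about Student's $t$ statistic.

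For i.i.d. variables with a finite third moment, Shao (1999) proved (1.1) for $x_n=o(n^{1/6})$. Jing, Shao and Wang (2003) treated general independent variables. The skewness correction in Wang (2011) shows that the exponent $1/6$ cannot be increased. These results are useful because a few moments give a polynomial range, whereas for the standardized sum they give only a range of order $\sqrt{\log n}$.

Gao, Shao and Shi (2022, Theorem 3.1) showed that $T_n$ keeps this property under one-dependence. With fourth moments they obtained (1.1) for $x_n=o(n^{1/8})$. For dependence decaying like $e^{-a_2k^\tau}$ they followed Chen, Shao, Wu and Xu (2016) and normalized by block sums.

The most recent results also change the denominator. Jirak (2026) reached order $n^{1/6}$ under geometric decay of the functional dependence measure, using a debiased block variance. Zhang, Liu and Zhang (2027) reached it under local dependence, using truncated covariance corrections.

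Two earlier examples point to limits. Chen et al. (2016, Theorem 3.1) showed that polynomial decay of dependence can destroy the approximation at order $\sqrt{\log n}$. Zhang, Liu and Zhang (2027, Remark 2.5) used clusters of equal large values to show that their error must grow exponentially with the neighborhood size.

This paper locates the limit for $T_n$ itself under both dependence conditions of Gao, Shao and Shi. A run of $s$ equal and very large observations makes $T_n$ close to $\sqrt s$. We construct sequences in which such runs are too probable, and we prove (1.1) under the complementary conditions, apart from one boundary case under moment contraction. The two dependence conditions behave differently: sufficiently fast geometric contraction preserves the range $o(n^{1/6})$, while no geometric $\beta$-mixing rate does.

Section 2 states the theorems and Section 3 applies them to particular rates. Section 4 derives the theorems from two propositions. Appendix A proves the propositions, and Appendix B proves the supporting lemmas.

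## 2. Main Results

We assume throughout that, for some $r>3$,
$$\mathbb EX_i=0,\qquad\sup_i\mathbb E|X_i|^r<\infty,\qquad\liminf_nB_n^2/n>0,\qquad\liminf_n\mathbb ES_n^2/n>0.\tag{2.1}$$
Stationarity is not assumed unless stated.

### 2.1. Cramér type moderate deviation under $\beta$-mixing

Let $\beta(k)$ be the supremum over $t$ of the $\beta$-mixing coefficient between $(X_i)_{i\le t}$ and $(X_i)_{i\ge t+k}$. A *rate function* is a nondecreasing $\psi:\{1,2,\dots\}\to(0,\infty)$ with $\psi(k)\ge ak$ for some $a>0$. Consider the condition
$$\beta(k)\le Ke^{-\psi(k)}\quad\text{for some }K\text{ and all }k\ge1,\tag{2.2}$$
and define
$$\Lambda_n(x)=\sum_{k:\ \log n<\psi(k)\le x^2}\frac1{\psi(k)}.$$

**Theorem 2.1.** *Fix $r>3$ and a rate function $\psi$. Let $x_n/\sqrt{\log n}\to\infty$ and $x_n=o(n^{1/6})$. The following are equivalent.*

*(i) $\Lambda_n(x_n)\to0$.*

*(ii) Every sequence satisfying (2.1) and (2.2) satisfies (1.1).*

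*(iii) Every strictly stationary sequence satisfying (2.1) and (2.2) satisfies (1.1).*

When $\Lambda_n(x)$ is large, even the order of the logarithm of the tail can be wrong, and this can happen without any serial correlation.

**Theorem 2.2.** *Fix $r>3$ and a rate function $\psi$. There are a constant $C$ and a strictly stationary, symmetric, uncorrelated sequence, satisfying (2.1) and $\beta(k)\le e^{-\psi(k)}$ for all $k\ge1$, such that*
$$\mathbb P(T_n\ge x)\ge\frac12\exp\Big\{-\frac{128\,x^2}{\Lambda_n(x)}\Big\}$$
*whenever $n\ge C$, $0<x\le n^{1/3}$ and $\Lambda_n(x)\ge C$.*

**Remark 2.1.** Faster than exponential mixing also appears in Bryc and Dembo (1996). They proved a large deviation principle for bounded sequences under a hyper-exponential rate, and showed that it can fail under a geometric one. For bounded geometrically mixing sequences, however, the Gaussian moderate deviation principle holds up to $\sqrt n$, apart from logarithmic factors (Merlevède, Peligrad and Rio, 2009). By Theorem 2.2, self-normalization and finitely many moments cannot replace boundedness there.

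### 2.2. Cramér type moderate deviation under geometric moment contraction (GMC)

Let $X_i=G_i(\dots,\varepsilon_{i-1},\varepsilon_i)$ with i.i.d. innovations, and let $(\varepsilon_i^*)$ be an independent copy of $(\varepsilon_i)$. Consider the condition
$$\sup_i\|X_i-G_i(\dots,\varepsilon^*_{i-k},\varepsilon_{i-k+1},\dots,\varepsilon_i)\|_r\le Ke^{-ak}\quad\text{for some }K\text{ and all }k\ge1.\tag{2.3}$$

**Theorem 2.3.** *Fix $r>3$ and $a>0$.*

*(i) If (2.1) and (2.3) hold and $2ar\liminf_n\sigma_n^2>1$, then (1.1) holds for every $x_n=o(n^{1/6})$.*

*(ii) Let $\sigma>0$ and $2ar\sigma^2<1$. There are a constant $C$ and a strictly stationary sequence satisfying (2.1), (2.3) and $\sigma_n\to\sigma$, such that $\mathbb P(T_n\ge\sigma_nx)/\bar\Phi(x)\to\infty$ uniformly for $C\sqrt{\log n}\le x\le n^{1/4}$.*

We do not treat the boundary case $2ar\sigma^2=1$, and we give no rate of convergence in (1.1).

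## 3. Applications to Particular Mixing Rates

If $\sum_k1/\psi(k)<\infty$, condition (i) of Theorem 2.1 always holds. This gives the following.

**Corollary 3.1.** *Assume (2.1) and (2.2), for a rate function with $\sum_k1/\psi(k)<\infty$. Then (1.1) holds for every $x_n=o(n^{1/6})$.*

For one-dependent sequences, this widens the range in Theorem 3.1 of Gao, Shao and Shi (2022) from $o(n^{1/8})$ to the optimal $o(n^{1/6})$. It also lowers their fourth moment to any $r>3$. On the scale of their Theorem 3.2, blocks can be dispensed with exactly when $\tau>1$.

**Corollary 3.2.** *Fix $r>3$ and $a_1,a_2,\tau>0$, and consider sequences satisfying (2.1) and $\beta(k)\le a_1e^{-a_2k^\tau}$. If $\tau>1$, all of them satisfy (1.1) for $x_n=o(n^{1/6})$. If $\tau\le1$, there is a stationary uncorrelated one with $\mathbb P(T_n\ge x)/\bar\Phi(x)\to\infty$ uniformly for $C\sqrt{\log n}\le x\le n^{1/3}$, for some $C$.*

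The second assertion is Theorem 2.2 with $\psi(k)=ak$ and $a$ large. For this choice $\Lambda_n(x)=a^{-1}\log(x^2/\log n)+o(1)$.

A finer scale shows how abrupt the transition is. Take $\psi(k)=k\{\log(k+1)\}^\gamma$ with $\gamma>0$. Condition (i) of Theorem 2.1 becomes
$$\int_{\log\log n}^{\log x_n^2}u^{-\gamma}\,du\longrightarrow0.$$
For $\gamma\le1$ this means $\log(x_n^2/\log n)=o((\log\log n)^\gamma)$. Thus the guaranteed range is $(\log n)^{1/2+o(1)}$ when $\gamma=1$, and $o(n^{1/6})$ for every $\gamma>1$.

## 4. Proofs

The constants $c,C$ may change between occurrences. They depend on the assumptions and on parameters declared fixed, but not on $n$ or $x$. We always take $n$ sufficiently large.

For a rate function put $\phi(t)=\#\{k\ge1:\psi(k)\le t\}$, so that $\phi(t)\le t/a$. Define $H(p,q)=\int_p^q\phi(t)t^{-2}dt$. For $p\le q$, integration by parts gives
$$H(p,q)=\frac{\phi(p)}p-\frac{\phi(q)}q+\sum_{p<\psi(k)\le q}\frac1{\psi(k)}.\tag{4.1}$$

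**Lemma 4.1.** *Let $x_n^2/\log n\to\infty$ and $c_1,c_2>0$. Then $\Lambda_n(x_n)\to0$ if and only if $H(c_1\log n,c_2x_n^2)\to0$. Either condition implies $\psi(k)/k\to\infty$.*

*Proof.* The first condition, with $n=\lfloor e^t\rfloor$, gives $\phi(2t)-\phi(t)=o(t)$. Summing over dyadic scales gives $\phi(t)=o(t)$. The second condition, with $n=\lfloor e^{t/c_1}\rfloor$, gives $\phi(t)/(2t)\le H(t,2t)\to0$.

When $\phi(t)=o(t)$, the two quantities differ by $o(1)$, by (4.1). Moreover $k\le\phi(\psi(k))=o(\psi(k))$. ∎

### 4.1. Proof of Theorem 2.2 and of necessity in Theorem 2.1

The examples rest on a rare binary sequence with long runs. Its construction is given in Section A.1.

**Proposition 4.1.** *Fix $A\ge1$. For every sufficiently large integer $N$, with $t_0=(A+3)\log N$, there is a strictly stationary $\{0,1\}$-valued sequence $\chi$ such that*

*(a) $0<\mathbb P(\chi_0=1)\le N^{-A}$;*

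*(b) $\beta_\chi(k)\le N^{-A}e^{-\psi(k)}$ for $k\ge1$, and $\beta_\chi(k)=0$ for $k\ge2N$;*

*(c) $\mathbb P(\chi_1=\dots=\chi_s=1)\ge e^{-4t}$ whenever $1\le s\le\min\{N,\,tH(t_0,t)/8\}$.*

**Lemma 4.2.** *Suppose $X_i=h\chi_i+R_i$ for $i\le n$, where $\chi_i\in\{0,1\}$, $\mathbb ER_i^2\le C$, and $(h,\chi)$ is independent of $R$. For $1\le v\le n^{1/3}$ and $s=\lceil v^2\rceil+1$,*
$$\mathbb P(T_n\ge v)\ge\tfrac12\,\mathbb P(h\ge n^2,\ \chi_1=\dots=\chi_s=1).$$

*Proof.* With probability at least $1/2$ we have $\sum R_i^2\le2Cn$. If also $h\ge n^2$ and $s'=\sum_{i\le n}\chi_i\ge s$, then
$$T_n\ge\frac{hs'-n\sqrt{2C}}{h\sqrt{s'}+\sqrt{2Cn}}\ge\sqrt s\,(1-C'/n)\ge v.\qquad∎$$

Take $A=4r+1$. For each large $N$, let $\chi,\chi'$ be independent copies of the sequence in Proposition 4.1. Put $\gamma(d)=\operatorname{Cov}(\chi_0,\chi_d)$, so that $|\gamma(d)|\le\beta_\chi(d)$.

For $i\in\mathbb Z$ and $1\le d<2N$, take further independent variables $\zeta_{i,d}\in\{0,\pm1\}$, equal to each of $\pm1$ with probability $|\gamma(d)|$. Set
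$$Y_i^{(N)}=\chi_i-\chi_i'+\sum_{d<2N}\{\zeta_{i,d}-\operatorname{sgn}(\gamma(d))\,\zeta_{i-d,d}\}.$$
This sequence is symmetric, and its covariance at lag $d\ge1$ is $2\gamma(d)-2\gamma(d)=0$. Also $|Y_i^{(N)}|\le4N$ and $\mathbb P(Y_i^{(N)}\ne0)\le10N^{1-A}$.

The variables $\zeta_{i,d}$ with $i\le0$ and $i+d\ge k$ all vanish except with probability $CN^{2-A}e^{-\psi(k)}$. They are the only ones that enter both sides of the gap between $0$ and $k$. Since $\beta$-coefficients are subadditive over independent sequences (Bradley, 2005, Theorem 5.1), the coefficient of $Y^{(N)}$ is at most $CN^{2-A}e^{-\psi(k)}$.

Take these sequences independent for $N=2^j$, $j\ge j_0$, and put
$$Y_i=\sum_NN^2Y_i^{(N)}.$$
The terms have $L^r$ norm $O(1/N)$. For large $j_0$, the sequence $Y$ is stationary, symmetric, uncorrelated and nondegenerate, and $\beta_Y(k)\le e^{-\psi(k)}$.

Let $X_i=Y_i+\kappa(\zeta_i-\zeta_{i-1})$, where $\kappa\ge0$ is fixed and the $\zeta_i$ are i.i.d. standard normal variables independent of everything else. Then (2.1) and (2.2) hold, and
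$$\sigma_n^2\to\frac{\mathbb EY_0^2}{\mathbb EY_0^2+2\kappa^2}.$$
Apply Lemma 4.2 to the component with $n\le N<2n$, taking $h=N^2$. With $C_0=2(A+3)$, we obtain
$$\mathbb P(T_n\ge v)\ge\tfrac12e^{-4t}\qquad\text{if }1\le v\le n^{1/3}\text{ and }v^2+2\le tH(C_0\log n,t)/8.\tag{4.2}$$

For Theorem 2.2, take $\kappa=0$, $v=x$ and $t=32x^2/\Lambda$, where $\Lambda=\Lambda_n(x)$. By (4.1) and $\phi(t)\le t/a$,
$$H(C_0\log n,t)\ge\Lambda-C-a^{-1}\log\Lambda\ge\Lambda/2$$
once $\Lambda$ is large. Thus (4.2) applies and proves the theorem.

Now suppose that (i) of Theorem 2.1 fails. By Lemma 4.1 there is $d>0$ such that $H(C_0\log n,x_n^2/16)\ge d$ infinitely often. Choose $\kappa$ so that $\lim\sigma_n^2<d/128$. Taking $t=x_n^2/16$ in (4.2) gives
$$\mathbb P(T_n\ge\sigma_nx_n)\ge\tfrac12e^{-x_n^2/4}$$
infinitely often. Hence (iii) fails. ∎

### 4.2. Proof of Theorem 2.3(ii)

Let all the variables $h_j,\kappa_j$, $j\in\mathbb Z$, be independent. Take $h_j$ symmetric with $\mathbb P(|h_j|>t)=t^{-r-1}$ for $t\ge1$. Take $\kappa_j$ integer-valued with $\mathbb P(\kappa_j>d)=e^{-ard}$ for integers $d\ge0$. Put
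$$Y_i=\sum_{d\ge0}h_{i-d}\mathbf 1\{\kappa_{i-d}>d\}.$$
The $d$-th term has $L^r$ norm $\|h_0\|_re^{-ad}$, so (2.3) holds.

The Gaussian moving averages $\zeta_i-\zeta_{i-1}$ and $\zeta_i+\dots+\zeta_{i-q+1}$ have limiting variance ratios $0$ and $q$. Adding to $Y$ a suitable multiple of one of them, independent of $Y$, gives a sequence $X$ satisfying (2.1), (2.3) and $\sigma_n\to\sigma$.

Lemma 4.2, with $h=h_1$ and $\chi_i=\mathbf 1\{\kappa_1\ge i\}$, yields
$$\mathbb P(T_n\ge\sigma_nx)\ge c\,n^{-2r-2}\exp(-ar\sigma_n^2x^2)$$
in the stated range. Since $ar\sigma^2<1/2$, the assertion follows. ∎

### 4.3. Proof of sufficiency in Theorem 2.1 and of Theorem 2.3(i)

Call these Case M and Case G. Put $\mu^*=\infty$ in Case M and $\mu^*=ar$ in Case G. Write $y=x_n$. In Case G we enlarge $y$, if necessary, so that $y^2/\log n\to\infty$.

It suffices to treat $x_0\le x\le y$ for each fixed $x_0>0$. Indeed, for $0\le x\le x_0$ the probability in (1.1) lies between $\mathbb P(T_n\ge\sigma_nx_0)$ and $1-\mathbb P(-T_n\ge\sigma_nx_0)$, and we may let $x_0\downarrow0$.

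The covariances are summable, by (B.1) below, so $\sigma_n$ is bounded away from $0$ and $\infty$. Set
$$v=\sigma_nx,\qquad\omega=\sigma_nv,\qquad\theta=\sigma_n^{-2},\qquad m=\lceil y^2/a\rceil,\qquad M=\lceil n/m\rceil.$$
Thus $\theta\omega=x$ and $\theta\omega^2=v^2$. Split $\{1,\dots,n\}$ into consecutive blocks $I_1,\dots,I_M$ of length $m$, the last possibly shorter. These blocks are used only in the proof.

In Case G let $\xi_i=vB_n^{-1}\mathbb E(X_i\mid\varepsilon_{i-m+1},\dots,\varepsilon_i)$.

In Case M start with $\xi_i=vX_i/B_n$. By Berbee (1987, Lemma 2.1), we can replace the odd blocks by independent blocks with the same laws, and likewise the even blocks. The replacement changes nothing outside an event of probability $M\beta(m)$.

In both cases the odd blocks are now independent, and so are the even blocks. Put
$$\Xi=\sum_i\xi_i-v\Big(\sum_i\xi_i^2\Big)^{1/2}.$$
Then $|\Xi-v(S_n-vV_n)/B_n|\le1/n$ except with probability $o(\bar\Phi(y))$. In Case M this follows from $\psi(m)/y^2\to\infty$. In Case G, Markov's inequality and (2.3) show that every conditional expectation is within $n^{-3}$ of $X_i$, except with probability $Cn^{1+3r}e^{-ry^2}$. It therefore suffices to prove
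$$\mathbb P(\Xi\ge\pm2/n)=(1+o(1))\bar\Phi(x).\tag{4.3}$$

Let $\epsilon=(r-3)/(3r+9)$ and $\delta=n^{-\epsilon}$. Let $\bar\xi_i$ be $\xi_i$ winsorized at $\pm\delta$, and define
$$\bar S=\sum_i\bar\xi_i,\qquad D=\sum_i\bar\xi_i^2-v^2,\qquad L=\#\{i:|\xi_i|>\delta\}.$$
The following proposition is proved in Section A.2.

**Proposition 4.2.** *Fix $R>0$ and $0<\mu<\mu^*$. Uniformly over $x_0\le x\le y$ and complex $z,u,w$ with $|z|,|u|\le R$ and $|w|\le e^\mu$,*
$$\mathbb E[e^{z\bar S+uD}w^L]=e^{\omega^2z^2/2}(1+o(1)).$$

*The main term.* Tilt the probability measure by $e^{\theta\bar S}$. By Proposition 4.2 and Cauchy's estimate, the tilted characteristic function of $\bar S-v^2$ is $e^{-\omega^2t^2/2}(1+o(1)|t|)$ on every fixed interval $|t|\le R$.

Esseen's smoothing inequality bounds the Kolmogorov distance to $N(0,\omega^2)$ by $o(1/\omega)+C/(R\omega)$, with $C$ absolute. Since $R$ is arbitrary, the distance is $o(1/\omega)$. Undoing the tilt and integrating by parts gives
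$$\mathbb P(\bar S\ge v^2+h)=\bar\Phi(x+h/\omega)+o(\bar\Phi(x)),\qquad|h|\le1.\tag{4.4}$$

*A tail bound for measures.* Suppose that a nonnegative measure $\nu$ satisfies $|\int e^{zs}\nu(ds)|\le\pi|e^{\omega^2z^2/2}|$ for $|z|\le\theta+1$, where $\pi>0$ is a given number. Then, for $0\le t\le1$ and $h\ge0$,
$$\nu[tv^2-h,\infty)\le\frac{C\pi}{1+tx}\,e^{\theta h-t^2x^2/2}.\tag{4.5}$$
Indeed, the measure $\tilde\nu(ds)=e^{\theta ts}\nu(ds)$ has mass at most $\pi e^{t^2x^2/2}$. This proves (4.5) when $tx\le1$.

For $tx>1$ we use Esseen's concentration inequality (Petrov, 1975, Chapter III). It bounds the $\tilde\nu$-mass of any unit interval by
$$C\int_{-1}^1\Big|\int e^{ips}\tilde\nu(ds)\Big|\,dp\le C\pi e^{t^2x^2/2}/\omega.$$
Summing over unit intervals with the weights $e^{-\theta ts}$ proves (4.5).

*The exceptional event.* Fix $\mu$ with $\limsup\theta/2<\mu<\mu^*$, a real $u>1+\limsup\theta$, and $0<\gamma<1/2$. Let $\mathcal E=\{L\ge1\}\cup\{|D|>\gamma\}$. Cauchy's estimate in $w$ gives, uniformly in $l\ge0$,
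$$\mathbb E[e^{z\bar S+u'D};L=l]=e^{\omega^2z^2/2}\big(\mathbf 1\{l=0\}+o(1)e^{-\mu l}\big),\qquad u'\in\{0,\pm u\}.$$
Hence (4.5) applies, with $\pi=o(1)e^{-\mu l}$, to
$$\nu_l(\cdot)=\mathbb E[\cosh(uD)-\mathbf 1\{l=0\};\ \bar S\in\cdot\,,\ L=l].$$
On $\mathcal E$ the integrand is at least $c_\gamma e^{u|D|}$.

Put $t_l=(1-l/v^2)_+^{1/2}$. Let $S',Q'$ be the sum and the sum of squares of the $\xi_i$ with $|\xi_i|\le\delta$, and let $S'',Q''$ be those of the others. If $L\le v^2$, the Cauchy–Schwarz inequality gives
$$S''\le\sqrt{LQ''},\qquad v\sqrt{Q'+Q''}\ge t_Lv\sqrt{Q'}+\sqrt{LQ''}.$$
This way of removing large terms is familiar from Jing, Shao and Wang (2003). As $v\sqrt{Q'}\ge v^2-|Q'-v^2|$, we get
$$\Xi\le\bar S-t_Lv^2+|D|+2\delta L.$$
Consequently both $\{\Xi\ge-1\}$ and $\{\bar S\ge v^2-1\}$ lie in
$$\mathcal H=\{L>v^2\}\cup\{\bar S\ge t_Lv^2-|D|-2\delta L-1\}.$$

Split $\mathcal H\cap\mathcal E$ according to $L=l$ and $d\le|D|<d+1$. For $l\le v^2$ we have $t_l^2x^2=x^2-\theta l$. Therefore
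$$\begin{aligned}\mathbb P(\mathcal H\cap\mathcal E)&\le o(1)\sum_{l\le v^2}\sum_{d\ge0}\frac{e^{-\mu l-ud+\theta(d+2+2\delta l)-t_l^2x^2/2}}{1+t_lx}+o(1)\sum_{l>v^2}e^{-\mu l}\\&\le o(1)\,e^{-x^2/2}\sum_{l\ge0}\frac{e^{-cl}}{1+t_lx}=o(\bar\Phi(x)).\end{aligned}$$
The last step follows by splitting the sum at $l=v^2/2$.

Outside $\mathcal E$ we have $|\Xi-(\bar S-v^2)|\le|D|\le\gamma$. By (4.4) with $h=\pm2\gamma$, the probabilities in (4.3) equal $(1+O(\gamma)+o(1))\bar\Phi(x)$. Letting $\gamma\downarrow0$ proves (4.3). Since (ii) trivially implies (iii) in Theorem 2.1, all the theorems follow. ∎

## Appendix A. Proofs of the Propositions

### A.1. Proof of Proposition 4.1

We write the law as a sum of signed measures and then prove that it is nonnegative. Defining a law algebraically and checking positivity afterwards is in the spirit of Shearer (1985) and of Aaronson, Gilat, Keane and de Valk (1989).

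*Weights.* For $t\ge t_0$ let $g(t)=\lfloor\phi(t)/4\rfloor$. For large $N$ we have $g(t)\ge\phi(t)/8\ge1$. For integers $s\ge0$ define $t_s\ge t_0$, $g_s$ and $p_s$ by
$$s=t_s\int_{t_0}^{t_s}\frac{g(t)}{t^2}\,dt,\qquad g_s=g(t_s),\qquad p_s=N^3e^{-4t_s}.$$
For $0\le s'\le s$, monotonicity of $g$ gives $s/t_s-s'/t_{s'}\le g_s(1/t_{s'}-1/t_s)$. Equivalently,
$$t_{s'}\le t_s\,\frac{s'+g_s}{s+g_s}.\tag{A.1}$$

Divide each integer interval $I$ of length $1\le s\le N$ into *cells*. If $s<2g_s$, there is one cell. Otherwise the cells have length $g_s$, with the remainder added to the last. Every cell is shorter than $2g_s$. By (A.1) with $s'=0$, there are at most $t_s/t_0$ cells.

Define a signed measure on $\{0,1\}^I$ by
$$\nu_I=p_s\bigotimes_{\text{cells}}(\langle\mathbf 1\rangle-\langle\mathbf 0\rangle),$$
where $\langle\mathbf 1\rangle$ and $\langle\mathbf 0\rangle$ are the unit masses at the two constant words on a cell. Summing over all coordinates of any one cell annihilates $\nu_I$.

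Consider a word in the support of $\nu_I$, other than the word of all ones. Let $s_1,\dots,s_q$ be the lengths of its maximal runs of ones. We claim that
$$p_s\le N^{-3}p_{s_1}\cdots p_{s_q}.\tag{A.2}$$

- If $q\ge2$, then $\sum s_i\le s-(q-1)g_s$. So (A.1) gives $\sum t_{s_i}\le t_s$, which implies (A.2).
- If $q=1$, then $s_1\le s-g_s$. So (A.1) gives $t_{s_1}+t_0\le t_s$, and $p_s\le e^{-4t_0}p_{s_1}$.
- If $q=0$, then $p_s\le N^3e^{-4t_0}\le N^{-3}$.

*Positivity.* For a finite interval $\Gamma$ put
$$P_\Gamma=\sum_{\mathcal F}\Big(\bigotimes_{I\in\mathcal F}\nu_I\Big)\otimes\langle\mathbf 0\rangle_{\Gamma\setminus\bigcup\mathcal F}.\tag{A.3}$$
The sum is over all families of disjoint subintervals of $\Gamma$ with lengths at most $N$. Only the empty family has nonzero total mass, so $P_\Gamma$ has mass one.

Fix a word $b_1b_2\cdots$. Let $z_j=P_{[1,j]}(b_1\cdots b_j)$ and $z_0=1$. Classifying families by the interval containing $j$, if any, gives
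$$z_j=z_{j-1}\mathbf 1\{b_j=0\}+\sum_{s\le\min(j,N)}z_{j-s}\,\nu_{(j-s,j]}(b_{j-s+1}\cdots b_j).$$
Let $z_j^+$ consist of the first term and those terms of the sum whose word is all ones. We prove by induction that $z_j\ge(1-1/N)z_j^+\ge0$.

Any other nonzero term has modulus $z_{j-s}p_s$. Cut its word into single zeros and maximal runs of ones, which gives at most $N$ pieces. Apply the induction hypothesis at the end of each piece except the last, and then use (A.2). This gives
$$z_j^+\ge(1-1/N)^{N-1}z_{j-s}\,p_{s_1}\cdots p_{s_q}\ge e^{-1}N^3z_{j-s}p_s.$$
There are at most $N$ such terms, so $|z_j-z_j^+|\le eN^{-2}z_j^+\le z_j^+/N$. This completes the induction. Every $P_\Gamma$ is therefore a probability measure.

*Stationarity and runs.* A family contributes to the marginal on a subinterval $\Gamma'$ only if each of its intervals meets $\Gamma'$. That marginal is thus independent of $\Gamma$ once $\Gamma$ contains the $N$-neighborhood of $\Gamma'$. These marginals are consistent and translation invariant, and they define $\chi$.

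Every term in (A.3) gives nonnegative mass to $\{\chi_1=\dots=\chi_s=1\}$. Indeed, a cell contributes the factor $1$ if it meets $[1,s]$, and the factor $0$ otherwise. The family $\{[1,s]\}$ contributes $p_s$. If $s\le tH(t_0,t)/8$, then $t_s\le t$, which proves (c).

At most $N^2$ families contribute to $\{\chi_0=1\}$. Hence $p_1\le\mathbb P(\chi_0=1)\le N^5e^{-4t_0}$, which proves (a).

*Mixing.* Fix $k\ge1$ and let $j=\lfloor k/2\rfloor$. Cut a large interval $\Gamma$ between $j$ and $j+1$, into $\Gamma_-$ and $\Gamma_+$. By (A.3),
$$P_\Gamma-P_{\Gamma_-}\otimes P_{\Gamma_+}=\sum_{I\supset\{j,j+1\}}P_{\text{left of }I}\otimes\nu_I\otimes P_{\text{right of }I}.$$
Sum over the coordinates $1,\dots,k-1$. If $|I|=s$ and $k\ge4g_s$, the cell containing $j$ lies among these coordinates, and the term vanishes.

A surviving term thus has $k\le\phi(t_s)$, that is, $\psi(k)\le t_s$. Its outer factors are probability measures, so its total variation norm is at most
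$$2^{t_s/t_0}p_s\le N^3e^{-3t_s}\le N^3e^{-2t_0}e^{-\psi(k)}.$$
There are at most $N^2$ terms. The joint law of the coordinates up to $0$ and those from $k$ onward is therefore within $N^{-2A-1}e^{-\psi(k)}$ of a product law. It is within three times that distance of the product of its own marginals.

Letting $\Gamma$ increase gives the bound in (b). If $k\ge2N$, every $I$ in the sum lies in $[1,k-1]$, so no term survives. ∎

### A.2. Proof of Proposition 4.2

Put
$$b=y/\sqrt n,\qquad\vartheta=mb^2,\qquad\eta=\vartheta^2+mn^{-1-\epsilon/2}.$$
Since $y=o(n^{1/6})$,
$$nb^3\to0,\qquad mb\to0,\qquad M\eta\to0,\qquad M\vartheta\le2y^2,\qquad\vartheta^2\le\eta\le2\vartheta.\tag{A.4}$$
For each block define
$$Z_j=\sum_{i\in I_j}(z\bar\xi_i+u\bar\xi_i^2),\qquad A_j=\sum_{i\in I_j}|\bar\xi_i|,\qquad L_j=\#\{i\in I_j:|\xi_i|>\delta\}.$$
Then $|Z_j|\le2RA_j$. For a set $J$ of consecutive block indices, write $A_J$ and $L_J$ for the sums over $J$. The next two lemmas are proved in Appendix B.

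**Lemma A.1.** *The first three cumulants of $\sum_jZ_j$ are $uv^2+o(1)$, $\omega^2z^2+o(1)$ and $o(1)$. Moreover,*
$$|\mathbb EZ_j|+\mathbb E|Z_j|^2\le C\vartheta,\qquad\mathbb E|Z_j|^4\le C\eta,\qquad\mathbb P(A_j>1)\le C(\vartheta^3+mn^{-1-\epsilon}).$$

**Lemma A.2.** *For any fixed $R>0$ and $0<\mu<\mu^*$, uniformly in $J$,*
$$\mathbb Ee^{RA_J}\le2^{|J|},\qquad\mathbb Ee^{\mu L_J}\le\exp(C|J|mn^{-1-\epsilon}).$$

Choose $1<q\le3/2$ with $q\mu<\mu^*$ and $(1+\epsilon)/q\ge1+\epsilon/2$. Let $q'$ be the conjugate exponent. Put $\mathcal B_J=\{L_J\ge1\}\cup\{\max_{j\in J}A_j>1\}$.

For bounded $|J|$, Lemma A.2 gives $\mathbb E[e^{q\mu L_J};L_J\ge1]\le Cmn^{-1-\epsilon}$. Apply Hölder's inequality separately on $\{L_J\ge1\}$ and on $\mathcal B_J\cap\{L_J=0\}$. For any fixed $R'$ this gives
$$\mathbb E[e^{R'A_J+\mu L_J};\mathcal B_J]\le C(\vartheta^3+mn^{-1-\epsilon})^{1/q}\le C\eta.\tag{A.5}$$

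For complex $|t|\le1$ set
$$U_j=e^{tZ_j}w^{L_j}-1,\qquad F_j=\mathbb E\prod_{i\le j}(1+U_i),\qquad h_{j,k}=\mathbb E[U_{j-k+1}\cdots U_j],$$
and $F_0=F_{-1}=1$. We study the ratios $F_j/F_{j-1}$, adapting the method of Heinrich (1982) for $m$-dependent sums.

*Long products.* Let $W_j=\min(1,|Z_j|+L_j)$. Then $|U_j|\le2W_je^{2RA_j+\mu L_j}$ and $\mathbb EW_j^4\le C\eta$. Use Hölder's inequality and Lemma A.2, and then separate odd and even blocks by the Cauchy–Schwarz inequality. We obtain
$$|h_{j,k}|\le C^k\prod_{i=j-k+1}^j\|W_i\|_{2q'}\le(C\eta^{1/(2q')})^k.$$
Thus $\sum_{k>k_0}2^k|h_{j,k}|=O(\eta)$ for some fixed $k_0\ge3$.

*Short products.* Let $k\le k_0$ and $J=\{j-k+1,\dots,j\}$. By (A.5),
$$h_{j,k}=\mathbb E\Big[\prod_{i\in J}(e^{tZ_i}-1);\ \mathcal B_J^c\Big]+O(\eta).$$
On $\mathcal B_J^c$ we have $|Z_i|\le2R$. Taylor's formula and Lemma A.1 show that $h_{j,k}$ is within $O(\eta)$ of a polynomial in $t$ of degree at most three. This polynomial does not depend on $w$, and it vanishes identically if $k\ge4$.

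Also $h_{j,k}=O(\vartheta)$. For $k\ge2$ the product is bounded by $C|Z_jZ_{j-1}|$ on $\mathcal B_J^c$. For $k=1$ use $|\mathbb EZ_j|+\mathbb E|Z_j|^2\le C\vartheta$ and (A.5). In summary,
$$\sum_k2^k|h_{j,k}|\le C_1\vartheta,\qquad\sum_{k\ge4}2^k|h_{j,k}|\le C\eta.\tag{A.6}$$

*The recursion.* Expanding the product from the right gives
$$F_j=F_{j-1}+\sum_{k=1}^jh_{j,k}F_{j-k-1}+e_j,\tag{A.7}$$
where $e_j$ is the sum over $k$ of the covariances of $U_{j-k+1}\cdots U_j$ and $\prod_{i\le j-k-1}(1+U_i)$. A whole block separates these two products, so $e_j=0$ in Case G.

In Case M, their strong mixing coefficient $\alpha$ is at most $4M\beta(m)$ after the replacement. Since $\mu^*=\infty$, (A.5) holds with $8\mu$ in place of $\mu$. The Taylor argument above then gives $\mathbb E|1+U_i|^8\le1+C\vartheta$ and $\mathbb E|U_i|^8\le C\eta\le1$. Separating odd and even blocks bounds the $L^4$ norms of the two products by $1$ and $e^{Cy^2}$.

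Davydov's inequality, $|\operatorname{Cov}(U,V)|\le C\alpha^{1/2}\|U\|_4\|V\|_4$, now gives
$$|e_j|\le CM^{3/2}\beta(m)^{1/2}e^{Cy^2}.$$
As $\psi(m)/y^2\to\infty$ and $\eta\ge n^{-2}$, we have $|e_j|\le\eta e^{-C'y^2}$ for every fixed $C'$.

We claim that $\rho_j=F_j/F_{j-1}$ is well defined and that $|\rho_j-1|\le(C_1+2)\vartheta$. Suppose this holds for all indices below $j$. Then $|F_{j-1}|\ge e^{-Cy^2}$ by (A.4), and $|F_{j-k-1}/F_{j-1}|\le2^k$. So (A.6) and (A.7) prove the claim for $j$.

For $k\le3$ it follows that $F_{j-k-1}/F_{j-1}=1+O(\vartheta)$. Since $\vartheta^2\le\eta$, another use of (A.7) yields
$$\log\rho_j=\sum_{k\le\min(3,j)}h_{j,k}+O(\eta).$$
Summing over $j$ gives $\log F_M=P(t)+o(1)$ uniformly on $|t|\le1$. Here $P$ is a polynomial of degree at most three, with $P(0)=0$, that does not depend on $w$.

Take $w=1$, so that $\log F_M$ is the cumulant generating function of $\sum Z_j$. Cauchy's estimate and Lemma A.1 identify the coefficients of $P$ up to $o(1)$. In particular,
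$$P(1)=uv^2+\omega^2z^2/2+o(1).$$
Taking $t=1$ for general $w$ completes the proof. ∎

## Appendix B. Additional Lemmas and Proofs

In Case M we work here with the variables before the replacement, unless stated otherwise. The replacement preserves the law of each block. It changes the three cumulants in Lemma A.1 by $O(n^3M\beta(m))=o(1)$.

In both cases $\|\xi_i\|_r\le Cb$. Moreover, for any $t$ and $k\ge1$ there is a copy $(\xi_i^*)_{i\ge t+k}$ of $(\xi_i)_{i\ge t+k}$, independent of $(\xi_i)_{i\le t}$, such that
$$\|\xi_i-\xi_i^*\|_3\le Cbe^{-ck}.\tag{B.1}$$
In Case M use Berbee's coupling and Hölder's inequality, since $r>3$. In Case G replace the innovations up to time $t$ and use conditional Jensen's inequality. The same statement, without the factor $b$, holds for $X$.

Since $b\le n^{-1/3}$, the choice of $\epsilon$ gives
$$(b/\delta)^r\le b^3n^{-3\epsilon}\le n^{-1-3\epsilon}.\tag{B.2}$$

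### B.1. Proof of Lemma A.1

Let $f(0)=0$ and let $f$ have Lipschitz constant $O(1)$. Consider a joint cumulant of $p\le6$ variables $f(\bar\xi_i)$ whose ordered indices have largest gap $k\ge1$. It vanishes if the variables after that gap are replaced by the copies in (B.1).

Replace them one at a time. Hölder's inequality bounds the cumulant by $Cb^2e^{-ck}$ for $p=2$, and by $Cb^3\delta^{p-3}e^{-ck}$ for $p\ge3$. These bounds also hold for $k=0$. For a given first index there are $O((k+1)^p)$ such tuples. Hence the cumulants $\kappa_p$ of a sum over an interval $I$ satisfy
$$|\kappa_2|\le C|I|b^2,\qquad|\kappa_p|\le C|I|b^3\delta^{p-3}\quad(3\le p\le6).$$

In particular, the third cumulant of $\sum Z_j$ is $O(nb^3)=o(1)$. For a real $f$ and one block, the central moments of orders $2$, $4$ and $6$ are
$$O(\vartheta),\qquad O(\vartheta^2+mn^{-1-\epsilon}),\qquad O(\vartheta^3+mn^{-1-\epsilon}).$$

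By (B.2), $\mathbb E|\xi_i-\bar\xi_i|+\mathbb E(\xi_i^2-\bar\xi_i^2)\le Cn^{-1-3\epsilon}$. Hence $|\mathbb EZ_j|\le C\vartheta$. Also $\mathbb EA_j\le Cmb\to0$. Applying the moment bounds to $\operatorname{Re}Z_j$, $\operatorname{Im}Z_j$ and $A_j$ proves the three block estimates.

In both cases $\sum\mathbb E\xi_i^2=v^2+o(1)$ and $\operatorname{Var}\sum\xi_i=\omega^2+o(1)$. The assertion on the first cumulant follows.

For the second, put $g_i=u\bar\xi_i^2-z(\xi_i-\bar\xi_i)$ and $f_i=g_i+2z\xi_i$. We need to show that $\sum_{i,j}\operatorname{Cov}(g_i,f_j)=o(1)$. By (B.2), $\|\xi_i-\bar\xi_i\|_{3/2}\le Cb^2n^{-2\epsilon}$. Thus $\|g_i\|_{3/2}\le Cb^2$ and $\|f_i\|_3\le Cb$. Under the coupling (B.1),
$$\|f_i-f_i^*\|_3\le Cbe^{-ck},\qquad\|g_i-g_i^*\|_{3/2}\le Cb^2e^{-ck}+C\min(b^2n^{-2\epsilon},be^{-ck}).$$
Couple whichever variable has the later index, and sum over the lag $k$. The total is $O(nb^3)=o(1)$. ∎

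### B.2. Proof of Lemma A.2

We combine the Cantor set construction of Merlevède, Peligrad and Rio (2009) with an average over translates.

**Lemma B.1.** *Let $u_i\ge0$, $i\in\mathbb Z$, be bounded random variables, and write $\mathcal G(\Gamma)=\exp(3\sum_{i\in\Gamma}u_i)$. Let $s_j=2^js_0$, where $s_0$ is a positive integer. Let $g_1,\dots,g_d\ge0$ be integers with $\sum g_j/s_j\le1$. Suppose that, for some $\pi>0$,*

*(a) $\mathbb E\mathcal G(\Gamma)\le1+\pi$ for every interval $\Gamma$ of length $s_0$;*

*(b) $\operatorname{Cov}(\mathcal G(\Gamma),\mathcal G(\Gamma'))\le\pi$ whenever $|\Gamma|=|\Gamma'|=s_{j-1}$ and $\min\Gamma'-\max\Gamma>g_j$, for $1\le j\le d$.*

*Then $\mathbb E\exp(\sum_{i\in I}u_i)\le\exp(2^{d+1}\pi)$ for every interval $I$ with $|I|\le s_d$.*

*Proof.* Let $\Gamma_0=[1,s_0]$. Let $\Gamma_j$ consist of two translates of $\Gamma_{j-1}$ separated by $g_j$ sites. Put $m_j=\sup_t\mathbb E\mathcal G(\Gamma_j+t)\ge1$. Then $m_j\le m_{j-1}^2+\pi\le m_{j-1}^2e^\pi$, so $m_d\le\exp(2^{d+1}\pi)$.

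The set $\Gamma_d$ has $s_d$ points and spans $s_d(1+\sum g_j/s_j)\le2s_d$ sites. At most $3s_d$ of its translates meet $I$, and each point of $I$ belongs to exactly $s_d$ of them. Thus $\sum_Iu_i$ is at most the average of $3\sum_{\Gamma_d+t}u_i$ over these translates. Jensen's inequality finishes the proof. ∎

In both applications below, $u_i=0$ outside $[1,n]$, and $d$ is the least nonnegative integer with $s_d\ge m$.

*The bound for $A_J$.* Take
$$u_i=R|\bar\xi_i|,\qquad s_0=\lceil\log^2n\rceil,\qquad g_j=\lceil C_2(\delta s_j+\log n)\rceil.$$
Then $\sum g_j/s_j=O(\delta\log n+1/\log n)\to0$. Since $\delta s_0\to0$, condition (a) holds with $\pi=Cs_0b$.

By (B.1), the covariance in (b) is at most $Cs_j\exp(3R\delta s_j-cg_j)$. This is below $\pi$ when $C_2$ is large. Finally, $2^d\pi\le C\max(m,s_0)b\to0$.

Hence $\mathbb Ee^{RA_j}\le2$ for every fixed $R$. After the replacement, the Cauchy–Schwarz inequality over odd and even blocks gives the bound for $A_J$.

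*The bound for $L_J$ in Case M.* Take
$$u_i=\mu\mathbf 1\{|\xi_i|>\delta\},\qquad s_0=\Big\lfloor\frac{\epsilon\log n}{3\mu}\Big\rfloor,\qquad g_j=\phi(C_3s_j),\qquad\pi=n^{-1-\epsilon}.$$
By (B.2), the expectation in (a) is at most $1+Cs_0n^{\epsilon}n^{-1-3\epsilon}\le1+\pi$. For large fixed $C_3$, the covariance in (b) is at most
$$e^{3\mu s_j}\beta(g_j+1)\le Ke^{-(C_3-3\mu)s_j}\le\pi.$$
By monotonicity of $\phi$ and Lemma 4.1,
$$\sum_{j=1}^d\frac{g_j}{s_j}\le2C_3H(C_3s_1,2C_3s_d)\le2C_3H(\log n,Cy^2)\to0.$$
Thus $\mathbb Ee^{\mu L_j}\le\exp(4mn^{-1-\epsilon})$ for every fixed $\mu$. After the replacement, separating odd and even blocks gives the bound for $L_J$.

*The bound for $L_J$ in Case G.* Put $X_i^{(k)}=\mathbb E(X_i\mid\varepsilon_{i-k+1},\dots,\varepsilon_i)$ and $X_i^{(0)}=0$. For $1\le k\le m$ let
$$E_{i,k}=\big\{vB_n^{-1}|X_i^{(k)}-X_i^{(k-1)}|>\delta/(2k^2)\big\}.$$
This event depends only on the innovations in $(i-k,i]$. By (2.3), Markov's inequality and (B.2),
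$$\mathbb P(E_{i,k})\le Cn^{-1-\epsilon}k^{2r}e^{-ark}.$$
Since $\sum_k1/(2k^2)<1$, the event $\{|\xi_i|>\delta\}$ implies $E_{i,k}$ for some $k$.

Let $I=\bigcup_{j\in J}I_j$. Choose the largest $i\in I$ with $|\xi_i|>\delta$, together with a $k$ for which $E_{i,k}$ occurs. Repeat among the indices at most $i-k$, and continue in this way. The resulting intervals $(i-k,i]$ are disjoint, and their total length is at least $L_J$.

Events attached to disjoint intervals are independent. Summing over all possible families therefore gives
$$\mathbb Ee^{\mu L_J}\le\prod_{i\in I}\prod_{k\le m}\{1+e^{\mu k}\mathbb P(E_{i,k})\}\le\exp(C|I|n^{-1-\epsilon}),$$
because $\mu<ar$. ∎
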